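\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\begin{document}

\title{Two-State Mediated Persuasion by a Contraction Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kosenko's theorem that a garbling mediator who shares the receiver's preferences cannot improve on Bayesian persuasion. The setting is his: two states, two signals, simultaneous pure strategies, and ties broken for the sender. One inequality shows that every equilibrium either solves the unmediated problem or is worthless to the receiver. It follows that an equilibrium outcome which Blackwell-dominates an unmediated solution is itself an unmediated solution, so strict dominance is impossible when that solution is unique. No assumption on the sender's preferences is needed. We also prove in a few lines the companion theorem for an arbitrary mediator, two actions and a monotone step utility for the sender.
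\end{abstract}

\textbf{JEL Classification}: C72, D82, D83.

\textbf{Keywords}: persuasion, mediation, garbling, Blackwell order, value of information.

\section{Introduction and Literature Setting}

Why can a receiver not gain from a mediator who wants exactly what she wants? In the game of Kosenko (2020), a sender chooses an experiment $X$, a mediator simultaneously chooses a garbling $\Sigma$, and a receiver acts on the output of $\Sigma X$. Some mediators make the outcome more informative than it is under Bayesian persuasion (BP). Kosenko's main theorem (his Theorem 3.4) says that a mediator with the receiver's preferences does not. Its companion (his Theorem 3.3) says that no mediator does when there are two actions. Both are stated for binary signals in a \textit{canonical} environment, which has two states, a convex utility for the receiver, and a monotone step utility for the sender.\footnote{All references are to the arXiv version of December 2020. Its definition asks that the receiver's utility be strictly or piecewise convex. As a maximum of affine functions, that utility is convex in either case.}

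Our answer fits in one line. Let $W$ be the value of information to the receiver. A binary garbling passes its input on with some probability $\lambda$ and otherwise ignores it. In an equilibrium with an aligned mediator, therefore,
\[
W(X)\;\le\;W(\Sigma X)\;\le\;\lambda\,W(X).
\]
Either $\lambda=1$ and the sender is unconstrained, or $W=0$ and the receiver gains nothing.

The closest work is Kosenko's own, and we know of no other proof of either theorem. From it we keep the idea of testing an equilibrium against the identity garbling, and the split according to the prior in the two-action case. His proof of the main theorem is brief, but it infers from convexity that removing a garbling is \textit{strictly} profitable. With finitely many actions the receiver's utility is piecewise linear, and convexity does not give this (Section \ref{sec:kg}). Our argument needs no strict gain. It also dispenses with his hypotheses that the sender's utility is monotone, that it is a step function, and that the sender benefits from persuasion. His proof of the companion theorem ends in an omitted computation about a nonconvex set of feasible posteriors bounded by four curves. We replace that set by an interval.

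The benchmark is that of Kamenica and Gentzkow (2011), KG for short. The fact that the sender's utility is convex on a region where one action stays optimal is familiar in that literature; see Lipnowski and Mathevet (2017). Arieli, Babichenko and Sandomirskiy (2022) study mediators who move after seeing the sender's choice, which is a different game.

Splitting a channel into transmission and pure noise goes back to Doeblin, and the resulting contraction bounds are standard in information theory; see Raginsky (2016, Remark 3.2) and Makur and Singh (2023). The same splitting is the noise of Blume, Board and Kawamura (2007), which Kosenko uses to parametrize garblings. Persuasion through a fixed binary channel is analyzed by Tsakas and Tsakas (2021). We claim no novelty for these tools, and we prove what we use. Our contribution is to set the contraction bound against the mediator's incentive constraint.

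\section{Environment}

The state is $\omega\in\{0,1\}$, and a belief is the probability of state $1$. The prior is $\beta_0\in(0,1)$; a degenerate prior admits only one outcome. The sender (he) chooses $X=(x_0,x_1)\in[0,1]^2$, which produces a realization $e\in\{0,1\}$ with $\mathbb{P}(e=1\mid\omega)=x_\omega$. At the same time the mediator (it) chooses $\Sigma=(\sigma_0,\sigma_1)\in[0,1]^2$, which produces a signal $s\in\{0,1\}$ with $\mathbb{P}(s=1\mid e,\omega)=\sigma_e$. The composite is $\Sigma X=(b_0,b_1)$, where
\begin{equation}\label{eq:b}
b_\omega=\sigma_0+(\sigma_1-\sigma_0)\,x_\omega .
\end{equation}
We write $I=(0,1)$ for the identity.

The receiver (she) sees $X$, $\Sigma$ and $s$, and forms a posterior $\beta$. She takes an optimal action from a finite set $A$, breaking ties in the sender's favor. Payoffs are arbitrary functions of the state and the action, and $u^S(\beta)$, $u^M(\beta)$, $u^R(\beta)$ denote the resulting expected payoffs at belief $\beta$. An \textit{equilibrium} is a pair $(X,\Sigma)$ of mutual best responses. Its \textit{outcome} is the distribution of $\beta$. A \textit{BP outcome} is the outcome of a best response of the sender to $\Sigma=I$. The sender can produce any $\Sigma X$ on his own, so an outcome is a BP outcome as soon as it gives him at least his BP payoff.

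\begin{defi}
For outcomes $\tau$ and $\tau'$, write $\tau\succeq\tau'$ if there are random variables $\beta\sim\tau$ and $\beta'\sim\tau'$ with $\mathbb{E}[\beta\mid\beta']=\beta'$. Write $\tau\succ\tau'$ if also $\tau\ne\tau'$.
\end{defi}

This is the Blackwell order. If $\tau\succeq\tau'$, then $\tau'$ is supported in the convex hull of the support of $\tau$.

\begin{observation}\label{obs:convex}
The function $u^R$ is convex, and $u^S$ is convex on every closed interval on which $u^R$ is affine.
\end{observation}

\begin{proof}
The function $u^R$ is a maximum of affine functions. Suppose it is affine on $[p,q]$, and let $a$ be the action taken at $\beta=tp+(1-t)q$, where $0<t<1$. The receiver's payoff from $a$ is affine, is at most $u^R$, and equals $u^R$ at $\beta$. Hence $a$ is optimal at $p$ and at $q$. By the tie-breaking rule, the sender gets at least his payoff from $a$ at both beliefs. Averaging gives $tu^S(p)+(1-t)u^S(q)\ge u^S(\beta)$.
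\end{proof}

Our theorems use the receiver's decision problem only through this observation. It holds trivially when $u^R$ is strictly convex and $u^S$ is arbitrary, so Kosenko's strictly convex case is covered too. The \textit{value of information} of an experiment $B$ with outcome $\tau$ is
\[
W(B)=\mathbb{E}_\tau u^R-u^R(\beta_0)\ge0 .
\]

\subsection{Building Intuition: Garbling by an Aligned Mediator}\label{sec:kg}

Take KG's leading example, with $\beta_0=0.3$, $u^R(\beta)=\max\{\beta,1-\beta\}$ and $u^S(\beta)=\mathbf{1}\{\beta\ge\frac12\}$, and let $u^M=u^R$. The experiment $X=(\frac37,1)$ has posteriors $0$ and $\frac12$. Since $u^R$ is affine between them, the mediator is indifferent among all garblings of $X$. Against $\Sigma=(\frac13,\frac23)$ no signal has a likelihood ratio above $2$. No posterior then exceeds $\frac6{13}<\frac12$, so the sender is indifferent too.

Thus $(X,\Sigma)$ is an equilibrium, with posteriors $\frac3{14}$ and $\frac38$. An aligned mediator can garble in equilibrium and, contrary to a remark following Kosenko's Theorem 3.4, the outcome can be informative without being a BP outcome. The information is worthless to the receiver, however, and this is the feature that holds in general.

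\section{Binary Model}

\subsection{A Garbling Is an Interval}

Let $J_\Sigma$ be the closed interval with endpoints $\sigma_0$ and $\sigma_1$, and let $\lambda=|\sigma_1-\sigma_0|$ be its length.

\begin{observation}\label{obs:interval}
Fix $\Sigma$.
\begin{enumerate}
\item[(i)] The sender can induce $(b_0,b_1)$ if and only if $b_0,b_1\in J_\Sigma$.
\item[(ii)] $W(\Sigma X)\le\lambda W(X)$ for every $X$.
\end{enumerate}
\end{observation}

\begin{proof}
Part (i) is equation \eqref{eq:b}. For (ii), label the signals so that $\sigma_0\le\sigma_1$. Then $\Sigma$ is a lottery, independent of $(\omega,e)$, over three rules: send $e$ with probability $\lambda$, send $1$ with probability $\sigma_0$, and send $0$ with probability $1-\sigma_1$. Telling the receiver which rule was drawn cannot hurt her, since $u^R$ is convex. Her information is then worth exactly $\lambda W(X)$.
\end{proof}

\subsection{Comparing Equilibrium Outcomes}

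Throughout this subsection $(X,\Sigma)$ is an equilibrium with outcome $\tau^*$, and $\tau^{BP}$ is a BP outcome. Both theorems conclude that $\tau^*\succeq\tau^{BP}$ only if $\tau^*$ is itself a BP outcome. This rules out $\tau^*\succ\tau^{BP}$ whenever the BP outcome is unique, as Kosenko's notation presumes. More generally, it does so whenever no BP outcome strictly dominates $\tau^{BP}$. Section \ref{sec:example} shows that this proviso cannot be dropped.

We begin with two actions. In a canonical environment with $|A|=2$ we may label the states so that\footnote{If the receiver is always indifferent, $u^S$ is a continuous step function and so is constant. Otherwise she is indifferent at one belief at most. On each side of that belief $u^S$ is affine, hence constant, and tie-breaking and monotonicity give \eqref{eq:step}. The constant case is $c=0$.}
\begin{equation}\label{eq:step}
u^S=k_1\text{ on }[0,c),\qquad u^S=k_2\text{ on }[c,1],\qquad k_1<k_2,\quad c\in[0,1].
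\end{equation}

\begin{theorem}[Kosenko's Theorem 3.3]\label{thm:two}
Suppose that $u^S$ has the form \eqref{eq:step}, and let $u^M$ be arbitrary. If $\tau^*\succeq\tau^{BP}$, then $\tau^*$ is a BP outcome.
\end{theorem}

\begin{proof}
It is enough to show that the sender can get his BP payoff against $\Sigma$. If $\beta_0\ge c$, he gets $k_2$ by revealing nothing.

Let $\beta_0<c$. Markov's inequality gives $\mathbb{P}(\beta\ge c)\le\beta_0/c$, with equality exactly when the posteriors are $0$ and $c$. So $\tau^{BP}$ is the outcome of $(r,1)$, where $r=\frac{\beta_0(1-c)}{c(1-\beta_0)}$. Since $\tau^*\succeq\tau^{BP}$, the posteriors of $\tau^*$ are $0$ and some $q\ge c$. After labeling the signals, this says that $\Sigma X=(b,1)$ with $b\le r$. The interval $J_\Sigma$ contains $b$ and $1$, so it contains $r$, and the sender can induce $(r,1)$.
\end{proof}

We now come to the main theorem, in which the sender's preferences are unrestricted.

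\begin{theorem}[Kosenko's Theorem 3.4, strengthened]\label{thm:main}
Suppose that $u^M=u^R$.
\begin{enumerate}
\item[(i)] Either $\tau^*$ is a BP outcome or $W(\Sigma X)=0$. In both cases some BP outcome is at least as good for the receiver as $\tau^*$.
\item[(ii)] If $\tau^*\succeq\tau^{BP}$, then $\tau^*$ is a BP outcome.
\end{enumerate}
\end{theorem}

\begin{proof}
The mediator maximizes $W$ and could have chosen $I$. By Observation \ref{obs:interval},
\[
W(X)\le W(\Sigma X)\le\lambda W(X).
\]
If $\lambda=1$, then $J_\Sigma=[0,1]$, the sender is unconstrained, and $\tau^*$ is a BP outcome. If $\lambda<1$, then $W(\Sigma X)=0$. Since $W\ge0$ at every BP outcome, this proves (i).

For (ii) we may assume $W(\Sigma X)=0$. This is equality in Jensen's inequality, so $u^R$ is affine between the posteriors of $\tau^*$. By Observation \ref{obs:convex}, $u^S$ is convex there. Hence $\tau^*\succeq\tau^{BP}$ gives $\mathbb{E}_{\tau^*}u^S\ge\mathbb{E}_{\tau^{BP}}u^S$.
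\end{proof}

This completes the proofs of both theorems. The rest of the section concerns their scope.

\subsection{An Example Where Mediation Helps}\label{sec:example}

With three actions and a mediator who is not aligned, the conclusions fail. Let $\beta_0=\frac12$, and take the following payoffs.
\[
\begin{array}{l|ccc}
 & a_1 & a_2 & a_3\\ \hline
\text{receiver (state 0, state 1)} & (1,-2) & (0,0) & (-2,1)\\
\text{sender} & 0 & 4 & 7\\
\text{mediator} & 0 & 0 & 1
\end{array}
\]
The receiver takes $a_1$ on $[0,\frac13)$, $a_2$ on $[\frac13,\frac23)$, and $a_3$ on $[\frac23,1]$.\footnote{The prior and the thresholds are those of Kosenko's three-action example, but the garbling is different. Against his $\Sigma=(\frac17,\frac47)$, full revelation is not a best response. Inducing $(\frac27,\frac47)$ gives posteriors $\frac38$ and $\frac23$, which raises the probability of $a_3$ from $\frac5{14}$ to $\frac37$ and never leads to $a_1$.} We have $u^S(\beta)\le1+9\beta$, with equality only at $\frac13$ and $\frac23$. These are therefore the posteriors of the unique BP outcome, where the receiver gets $0$.

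The pair $X=I$, $\Sigma=(\frac12,1)$ gives posteriors $0$ and $\frac23$, the latter with probability $\frac34$. By Markov's inequality the mediator can do no better. The sender gets $\frac{21}4$. A signal leads to $a_3$ only if it is at least twice as likely in state $1$ as in state $0$, and $b_0,b_1$ must lie in $[\frac12,1]$. For $s=1$ this forces $(b_0,b_1)=(\frac12,1)$. For $s=0$ it bounds the probability of that signal by $\frac38$. Every deviation thus yields at most $4+3\cdot\frac38<\frac{21}4$. So the pair is an equilibrium, $\tau^*\succ\tau^{BP}$, and the receiver gets $\frac14$.

To see why the proviso on multiple BP outcomes is needed, change the sender's payoffs to $0,1,2$ and let $u^M=u^R$. The environment is canonical and the sender benefits from persuasion. Now $u^S(\beta)\le3\beta$, with equality at $0$, $\frac13$ and $\frac23$. Both $\{0,\frac23\}$ and $\{\frac13,\frac23\}$ support BP outcomes, and the first strictly dominates the second. Both are equilibrium outcomes, because $I$ is always a best response for an aligned mediator.

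\subsection{More Than Two Signals}

Kosenko states his theorems in the binary model, but his general game allows larger signal spaces. The role of $\lambda=1$ is then played by two realizations that cannot be confused, as in Shannon (1956).

\begin{proposition}
With two states, Theorem \ref{thm:main} remains true when $e$ and $s$ each range over $n$ values, for any finite $n\ge2$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the posterior given $e$, so that $\beta=\mathbb{E}[\gamma\mid s]$. Among the realizations of positive probability, let $e^-$ give the least value $p$ of $\gamma$ and let $e^+$ give the greatest value $q$.

Suppose that no signal can follow both $e^-$ and $e^+$. By using only these realizations, the sender can transmit any binary experiment without loss. One such experiment gives him his BP payoff. Indeed, optimizing the weights on the support of a BP outcome is a linear program with two equality constraints (total mass and mean), so it has a solution with at most two posteriors, and Bayes' rule turns this into a binary experiment. Hence $\tau^*$ is a BP outcome.

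Suppose instead that a signal $\bar s$ can follow both. At every signal of positive probability, $u^R(\beta)\le\mathbb{E}[u^R(\gamma)\mid s]$. The mediator could get $\mathbb{E}u^R(\gamma)$ by choosing the identity, so these are all equalities. Equality at $\bar s$ makes $u^R$ affine on $[p,q]$, which contains the support of $\tau^*$. Thus $W(\Sigma X)=0$, and (ii) follows as before.
\end{proof}

\section{Concluding Remarks: Why Alignment Does Not Help}

A mediator can help the receiver only by restricting the sender. In the binary model a restriction is an interval of length less than one, and any such garbling destroys a fixed fraction of the value of whatever the sender provides. An aligned mediator takes the experiment as given, so it accepts this loss only when the experiment has no value. The argument relies on simultaneous moves and on two states, and we make no claim about other timings or larger state spaces.

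\end{document}
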